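# On the Optimal Discrimination-Generalization Tradeoff in GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminator set has to separate distributions and has to generalize from samples. Zhang et al. (2018) showed that a dense linear span gives the first property and a small Rademacher complexity gives the second. We study the best error bound these two properties can yield, over *all* discriminator sets and separately for *each* target distribution. In every dimension $d\ge3$ we construct one set of ReLU networks, independent of the target and of the sample size $m$, with Rademacher complexity $O(m^{-1/2})$. For the bounded Lipschitz distance, its bound is locally minimax optimal at every target, up to a constant. At the target itself it is within a factor $O((\log\log m)^{2d})$ of the bound of any other set, even one designed for that target. For Hölder distances of order less than one, the same construction is optimal at every target up to a constant. In that case a strongest generalizing discriminator set exists.

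## 1 Introduction

Let $\hat\mu_m$ be the empirical measure of $m$ independent samples from $\mu$. A generative adversarial network (GAN) with discriminator set $\mathcal F$ and generator set $\mathcal G$ solves
$$\min_{\nu\in\mathcal G}d_{\mathcal F}(\hat\mu_m,\nu),\qquad d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}\{\mathbb E_\mu f-\mathbb E_\nu f\}.$$
We evaluate the result in the bounded Lipschitz (BL) distance $d_1$, or in its Hölder version $d_\beta$, $0<\beta\le1$. Two quantities control the error.

i) *Discrimination* at $\mu$ is measured by
$$\omega_{\mathcal F}(\mu,t)=\sup\{d_\beta(\mu,\nu):d_{\mathcal F}(\mu,\nu)\le t\}.$$

ii) *Generalization* is measured by the distribution-free Rademacher complexity
$$R_m(\mathcal F)=\sup_\pi\,\mathbb E\sup_{f\in\mathcal F}\frac2m\sum_{i=1}^m\tau_if(X_i),\qquad X_i\overset{\rm iid}\sim\pi .$$

Zhang et al. (2018, Theorem 2.2) prove that, on a compact domain, $\omega_{\mathcal F}(\cdot,0)\equiv0$ exactly when $\mathcal F$ and the constants span a dense subspace of the continuous functions. Their Theorem 3.1 bounds the statistical error in $d_{\mathcal F}$ by the Rademacher complexity. Combining discrimination with generalization gives, for every generator set containing $\mu$, an error bound of order
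$$B_m(\mathcal F,\mu):=\omega_{\mathcal F}\big(\mu,R_m(\mathcal F)\big).$$
For a single ReLU neuron and $\beta=1$ they obtain $B_m=\tilde O(m^{-1/(d+3)})$.

Enlarging $\mathcal F$ decreases $\omega_{\mathcal F}$ and increases $R_m$, so $B_m$ expresses the tradeoff between them. Later work has found sharp worst-case rates for particular discriminators (Section 4). We ask how small $B_m(\mathcal F,\mu)$ can be for a given $\mu$, and whether the best $\mathcal F$ has to depend on $\mu$ and $m$.

**Contribution.** We define a set $\mathcal F_\star$ of ReLU networks, depending only on $d$ and $\beta$, and a functional $\mathcal E(\mu,t)$. Put
$$\ell_m=1\quad(\beta<1),\qquad \ell_m=(\log\log(m+16))^{2d}\quad(\beta=1).$$

1. The set $\mathcal F_\star$ discriminates: $\omega_{\mathcal F_\star}(\mu,t)\le C\mathcal E(\mu,t)$ for all $\mu$ and $t$ (Theorem 2.2).
2. No set does substantially better: $B_m(\mathcal F,\mu)\ge c\,\mathcal E(\mu,m^{-1/2})/\ell_m$ for all $\mathcal F,\mu,m$. The factor $\ell_m$ disappears in the local minimax sense (Theorem 2.4).
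3. The set $\mathcal F_\star$ generalizes at the same rate as a single neuron: $R_m(\mathcal F_\star)\le C/\sqrt m$ (Theorem 3.1).

Together these give our main result (Theorem 3.2):
$$B_m(\mathcal F_\star,\mu)\le C\,\ell_m\inf_{\mathcal F}B_m(\mathcal F,\mu)\qquad\text{for every }\mu\text{ and every }m .$$
No assumption is made on $\mu$.

### 1.1 Notations

Let $X=[0,1]^d$ with $d\ge3$, equipped with the maximum norm $|\cdot|$. The bounds transfer to the Euclidean ball by a bi-Lipschitz change of variables. Positive constants $c,C$ depend only on $d$ and $\beta$.

Write $[h]=\sup_{x\ne y}|h(x)-h(y)|/|x-y|^\beta$, $H(b)=\{h:[h]\le1,\ \|h\|_\infty\le b\}$ and $H=H(1)$. For a signed measure $\xi$, let $\xi(h)=\int h\,d\xi$, $\|\xi\|_{\mathcal F}=\sup_{f\in\mathcal F}\xi(f)$ and $\|\xi\|=\|\xi\|_H$. Then $d_\beta(\mu,\nu)=\|\mu-\nu\|$. A discriminator set is a uniformly bounded subset of $C(X)$ that is closed under $f\mapsto-f$ and contains a nonzero function.

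The symbols $\tau_i$ and $g_i$ denote independent random signs and standard Gaussians. A dyadic cube $Q\subset X$ of level $j$ has side $r_Q=r_j=2^{-j}$ and weight $w_Q=w_j=r_j^\beta$. Boundaries are assigned so that the levels form nested partitions of $X$. The parent of $Q$ is $\hat Q$ and its center is $z_Q$. Two cubes *touch* if their closures meet.

## 2 Discriminative properties of neural distances at a given target

A *tree* $T$ is a finite family of dyadic cubes that contains $X$ and is closed under taking parents. Its *cells* are the cubes outside $T$ whose parent is in $T$. The cells partition $X$, and $Z_T$ is the set of their centers.

A function is *simple* on $Q$ if it is continuous and is affine on each of the $d!$ simplices into which the hyperplanes $x_i-x_k\in r_Q\mathbb Z$ cut $Q$. It is then simple on every dyadic subcube, and its values are convex combinations of its values at the vertices of $Q$.

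**Definition 2.1.** For finite $Z\subset X$ let
$$\gamma(Z;b)=\sup_{\sum_za_z^2\le1}\mathbb E\sup_{h\in H(b)}\sum_{z\in Z}a_zg_zh(z),\qquad \Gamma(T)=\gamma(Z_T;1).$$
Let $H_T$ consist of the functions in $H$ that are simple on every cell of $T$. Define
$$\mathcal F_\star=\bigcup_T\frac{H_T}{\Gamma(T)},\qquad D_\mu(T)=\sum_{L\text{ cell of }T}w_L\,\mu(L),\qquad \mathcal E(\mu,t)=\inf_T\{D_\mu(T)+t\,\Gamma(T)\}.$$

Each element of $\mathcal F_\star$ is a finite combination of shifts and dilates of
$$\max\{0,\,1-\max(0,x_1,\dots,x_d)+\min(0,x_1,\dots,x_d)\}.$$
It is therefore a ReLU network of depth $O(\log d)$.

**Theorem 2.2.** *For all probability measures $\mu,\mu',\nu$ on $X$,*
$$d_\beta(\mu',\nu)\le C\,\mathcal E\big(\mu,d_{\mathcal F_\star}(\mu',\nu)\big)+C\,d_\beta(\mu,\mu').$$
*In particular $\omega_{\mathcal F_\star}(\mu,t)\le C\mathcal E(\mu,t)$.*

Zhang et al. approximate test functions uniformly by the span of the discriminators. Our proof approximates them from below and measures the error in $L^1(\mu)$. This lets the bound depend on $\mu$ while $\nu$ remains arbitrary. Since $\mathcal E(\mu,t)\to0$ as $t\to0$ and $\mathcal F_\star\subset CH$, the distance $d_{\mathcal F_\star}$ metrizes weak convergence.

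**Remark 2.3.** For $\beta<1$ the normalization is explicit. Put $N_L=w_L$ for cells and $N_Q=w_Q+(\sum_{\hat P=Q}N_P^2)^{1/2}$ for $Q\in T$. Then $cN_X\le\Gamma(T)\le CN_X$; see Appendix A.1.

### 2.1 Limits of discriminative power

The same functional bounds the tradeoff of every discriminator set from below.

**Theorem 2.4.** *Let $\mu$ be a probability measure on $X$, let $m\ge1$, and write $\mathcal E=\mathcal E(\mu,m^{-1/2})$.*

*(i) Every discriminator set satisfies $B_m(\mathcal F,\mu)\ge c\,\mathcal E/\ell_m$.*

*(ii) There is a $\mu'$ with $d_\beta(\mu,\mu')\le\mathcal E$ such that every discriminator set satisfies $B_m(\mathcal F,\mu')\ge c\,\mathcal E$.*

A set that generalizes cannot detect a small random reweighting of pieces of $\mu$. The proof finds a tree on which such reweightings reproduce the Gaussian process defining $\Gamma(T)$.

## 3 Generalization property of GANs

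The normalization gives each piece $H_T/\Gamma(T)$ complexity $O(m^{-1/2})$. Their union is harder to control, because the tree can be chosen after seeing the sample. This freedom costs only a constant.

**Theorem 3.1.** *$R_m(\mathcal F_\star)\le C/\sqrt m$ for every $m\ge1$.*

In the proof, the sample points vote on trees, each preferring those that resolve it more finely. A committee of boundedly many trees leaves only a small fraction of the points preferring any one outsider. We repeat the election inside each cell.

### 3.1 The optimal tradeoff

**Theorem 3.2.** *Let $\mu$ be any probability measure on $X$ and let $m\ge1$.*

*(i) $B_m(\mathcal F_\star,\mu)\le C\ell_m\inf_{\mathcal F}B_m(\mathcal F,\mu)$.*

*(ii) With $\mathcal E=\mathcal E(\mu,m^{-1/2})$ and $\mathcal N=\{\mu':d_\beta(\mu,\mu')\le\mathcal E\}$,*
$$c\,\mathcal E\le\sup_{\mu'\in\mathcal N}\inf_{\mathcal F}B_m(\mathcal F,\mu')\le\sup_{\mu'\in\mathcal N}B_m(\mathcal F_\star,\mu')\le C\,\mathcal E .$$

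*(iii) If $\beta<1$ and $R_n(\mathcal F)\le n^{-1/2}$ for all $n$, then $\omega_{\mathcal F_\star}(\mu,t)\le C\,\omega_{\mathcal F}(\mu,t)$ for all $t\in(0,1]$.*

**Corollary 3.3.** *Let $\mathcal G$ be any generator set, and let $\nu_m\in\mathcal G$ minimize $d_{\mathcal F_\star}(\hat\mu_m,\cdot)$ up to an error $\epsilon$. With probability at least $1-\delta$,*
$$d_\beta(\mu,\nu_m)\le C\,\mathcal E(\mu,s),\qquad s=\inf_{\nu\in\mathcal G}d_{\mathcal F_\star}(\mu,\nu)+\sqrt{\frac{\log(e/\delta)}m}+\epsilon .$$
*Moreover $\mathcal E(\mu,s)\le Cs^{2\beta/d}$ for every $\mu$ and $s\le1$.*

Without modeling and optimization error, the worst-case BL rate is $m^{-1/d}$. This is the minimax rate (Singh and Póczos, 2018), and it replaces $\tilde O(m^{-1/(d+3)})$.

The modulus is also attained, up to a constant, by actual GAN solutions.

**Proposition 3.4.** *For all $\mathcal F$, $\mu$ and $s>0$ there is a weakly compact generator set containing $\mu$ with the following property. Whenever $d_{\mathcal F}(\mu,\hat\mu_m)>s$, every exact minimizer satisfies $d_\beta(\mu,\nu_m)\ge\omega_{\mathcal F}(\mu,s)/3$.*

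## 4 Related work

Arora et al. (2017) studied generalization in neural distance. The framework we use is that of Zhang et al. (2018), the closest earlier work. Yang and Zhou (2023) removed the logarithm from the approximation bound behind the single-neuron exponent $2/(d+3)$ and showed that this bound is optimal up to logarithms. Bai et al. (2019) design discriminators for particular generator families.

Minimax or nearly minimax rates are known for discriminators that grow with $m$ or form a full Hölder ball (Huang et al., 2022; Jiao et al., 2023; Stéphanovitch et al., 2023; Chakraborty and Bartlett, 2024). Some of these results allow targets of low intrinsic dimension. Gerber et al. (2023) obtain nearly optimal rates for smooth densities with halfspace discriminators.

Comparisons with Wasserstein distances are known for kernel norms (Vayer and Gribonval, 2023) and for sliced distances (Carlier et al., 2025; Niles-Weed and Shkrob, 2026). Vayer and Gribonval also use empirical measures to show that a bounded kernel cannot have worst-case exponent above $2/d$. These results concern specified discriminators and classes of targets. We know of no earlier result that compares one set with all others at every target. Feldman et al. (2024) study instance optimality for a different problem, private estimation in Wasserstein distance.

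Several of our tools are borrowed. Dyadic bounds for transport distances are classical (see Weed and Bach, 2019), and adaptive dyadic partitions go back to Birman and Solomyak (1967). The generations of trees in the proof of Theorem 3.1 are modeled on corona decompositions (David and Semmes, 1991). Lemma B.1 and its proof are due to Jiang et al. (2020), building on Cheng et al. (2019). Lemma A.5 adapts the multiscale test function of Ajtai et al. (1984), with a Lipschitz truncation as in Ambrosio et al. (2019).

## 5 Conclusions

One discriminator set achieves the optimal tradeoff for all targets and sample sizes at once. For $\beta<1$ this holds up to a constant at each target. For the BL distance it holds up to a constant in the local minimax sense. We do not know whether the factor $\ell_m$ at the target itself can be removed.

The comparison uses distribution-free complexity. Sets that generalize well only under particular distributions, such as the full Lipschitz ball, can have smaller error at those distributions. Our constants depend on $d$, the networks in $\mathcal F_\star$ have unbounded width, and we make no claim about the cost of training.

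## A Proof of results in Section 2

We use symmetrization and the contraction principle in their standard forms. The latter says that decreasing the absolute values of the coefficients in a Gaussian or Rademacher sum does not increase its expected norm.

### A.1 Trees

Let $\bar T$ consist of the members and cells of $T$. Put $\Sigma(T)=\sum_{Q\in T}w_Q^2$ and, for $R\in T$, $\Gamma_R(T)=\gamma(Z_T\cap R;w_R)$. Counting children gives
$$\sum_{L\text{ cell},\,L\subset R}w_L^2=w_R^2+(2^{d-2\beta}-1)\sum_{Q\in T,\,Q\subset R}w_Q^2. \tag{1}$$
If a signed measure $\eta$ has constant sign on each cell, telescoping a test function along cube centers gives
$$\|\eta\|\le C\sum_{Q\in\bar T}w_Q|\eta(Q)|. \tag{2}$$
The quantity $\gamma(Z;b)$ is subadditive under unions, and $\gamma(Z;2b)\le2\gamma(Z;b)$. Moving each point of $Y$ to a nearest point of $Z$ and applying Cauchy–Schwarz gives
$$\gamma(Y;b)\le\gamma(Z;b)+\Big(\sum_{y\in Y}\operatorname{dist}(y,Z)^{2\beta}\Big)^{1/2}. \tag{3}$$

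We use two families of test functions. First, for any signs, the function
$$\tfrac12\sum_{L\text{ cell},\,L\subset R}\pm\operatorname{dist}(x,X\setminus L)^\beta \tag{4}$$
belongs to $H(w_R)$ and has absolute value at least $w_L/4$ at each $z_L\in R$. Taking weights proportional to $w_L$ and using (1),
$$\sum_{Q\in T,\,Q\subset R}w_Q^2\le C\,\Gamma_R(T)^2. \tag{5}$$
In particular $\Gamma(T)\ge c$.

Second, let $\phi_Q$ be rescaled copies of one smooth $[0,1]$-valued bump, equal to $1$ on $Q$ and supported inside the concentric cube $3Q$. For $\beta<1$ we have $\sum_jw_j\min(1,r/r_j)\le Cr^\beta$. Hence, for any finite family of cubes,
$$\sum_Q\pm w_Q\phi_Q\in CH\qquad(\beta<1). \tag{6}$$

*Proof of Remark 2.3.* By Cauchy–Schwarz and induction, $N_X$ is the maximum of $\sum_{Q\in\bar T}w_Q(\sum_{z\in Z_T\cap Q}a_z^2)^{1/2}$ over unit vectors $a$. Let $W=\sum_za_zg_z\delta_z$. The upper bound follows from (2) with $\eta=W$. The lower bound follows from (6) with the signs of $W(\phi_Q)$. ∎

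Call a tree $S$ *graded* if, whenever $Q\in S$ touches a different cube of the same size, the parent of that cube is in $S$. Let $R$ be a cell of a graded tree, and call the cells touching $R$, including $R$, its *neighbors*. No cube of side $r_R/2$ touching $R$ belongs to $S$, since that would force $R\in S$. Consequently:

- neighbors have side between $r_R/2$ and $2r_R$, and there are at most $C$ of them;
- the neighbors cover $R^*=\{x:\operatorname{dist}(x,R)<r_R/2\}$, so the sets $R^*$ have bounded overlap.

Let $T^+$ consist of the cubes $Q$ within distance $r_Q$ of a cube of $\bar T$ of the same size. It is a graded tree containing $\bar T$, and $\Sigma(T^+)\le C\Sigma(T)$. Every cell $L$ of $T^+$ is within $Cr_L$ of $Z_T$. So (1), (3) and (5) give
$$\Gamma(T^+)\le C\,\Gamma(T). \tag{7}$$

**Lemma A.1.** *If $S$ is graded and $T$ is any tree, then $\sum_R\Gamma_R(T)^2\le C\Gamma(T)^2$, where $R$ ranges over the cells of $S$ that belong to $T$.*

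*Proof.* Color the cells with $C$ colors so that distinct neighbors differ, and restrict to one color. Let $\chi_R=(1-2\operatorname{dist}(\cdot,R)/r_R)_+$. For $h_R\in H(w_R)$ we have $[\chi_Rh_R]\le3$. By bounded overlap, $\sum_R\chi_Rh_R$ lies in $CH$. It equals $h_R$ on each $R$ of the chosen color.

In each $R$ take extremal weights for $\Gamma_R(T)$ and multiply them by $\Gamma_R(T)$. This gives $\sum_R\Gamma_R(T)^2\le C\Gamma(T)(\sum_R\Gamma_R(T)^2)^{1/2}$. Now sum over colors. ∎

### A.2 Proof of Theorem 2.2

**Lemma A.2.** *For every $u\in H$ and tree $T$ there is $f\in CH_{T^+}$ with $0\le u-f\le14w_L$ on each cell $L$ of $T$.*

*Proof.* Let $U_j$ be the union of the closed level-$j$ members of $T$. Call a vertex of the level-$j$ grid *active* if it is within $r_j$ of $U_j$.

If a level-$j$ cube, $j\ge1$, has an active vertex, then all vertices of its parent are active at level $j-1$. Indeed they lie within $3r_j$ of $U_j\subset U_{j-1}$, and their distance to $U_{j-1}$ is a multiple of $2r_j$.

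Define $f_j$ to be simple on each level-$j$ cube, with value $u-2w_j$ at active vertices and $f_{j-1}$ at the others. All vertices are active at level $0$. On a cube whose vertices are all active, $w_j\le u-f_j\le3w_j$.

On a cube with some active vertex, applying this to the parent gives $w_j\le u-f_j\le6w_j$ at every vertex. On such a cube, therefore, $0\le u-f_j\le7w_j$ and $\operatorname{Lip}(f_j)\le Cw_j/r_j$. On all other cubes $f_j=f_{j-1}$. By induction,
$$\operatorname{Lip}(f_j)\le Cw_j/r_j,\qquad\|f_j-f_{j-1}\|_\infty\le Cw_j .$$

The sequence is eventually equal to some $f$. Comparing $f$ with $f_j$ when $r_{j+1}<|x-y|\le r_j$ shows that $f\in CH$. A cube outside $T^+$ has no active vertex, and neither has any descendant, so $f$ is simple on it. Finally, if $x\in L$, the last level at which the cube containing $x$ has an active vertex is at least the level of $\hat L$. Hence $0\le u(x)-f(x)\le14w_L$. ∎

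With $u$ and $f$ as in the lemma, $\nu(u-f)\ge0$ and $u-f\in CH$. Thus
$$(\mu'-\nu)(u)\le\mu'(u-f)+(\mu'-\nu)(f)\le14D_\mu(T)+Cd_\beta(\mu,\mu')+C\Gamma(T^+)\,d_{\mathcal F_\star}(\mu',\nu).$$
Apply (7), then take the supremum over $u$ and the infimum over $T$. ∎

### A.3 Proof of Theorem 2.4

Write $t=m^{-1/2}$, $\rho=R_m(\mathcal F)$ and $\Omega=B_m(\mathcal F,\mu)$.

**Lemma A.3 (random reweighting).** *We have $\Omega\ge t/16$. Let $\mu_i$ be finitely many positive measures with $\sum\mu_i\le\mu$, whose masses $a_i$ satisfy $\sum a_i^2\le4t^2$. For independent $x_i\sim\mu_i/a_i$,*
$$\mathbb E\Big\|\sum g_i\mu_i\Big\|\le\mathbb E\Big\|\sum g_ia_i\delta_{x_i}\Big\|\le C\Omega .$$

*Proof.* We first show that, for all points $y_i$ and numbers $b_i\ge0$,
$$\mathbb E\Big\|\sum\tau_ib_i\delta_{y_i}\Big\|_{\mathcal F}\le2\rho\Big(\sum b_i+\big(m\sum b_i^2\big)^{1/2}\Big). \tag{8}$$
Normalize the bracket to $1$, and put $p_i=(b_i+mb_i^2)/2$, so that $\sum p_i\le1$. Draw $m$ labels with probabilities $p_i$, giving the remaining probability to an extra label at an arbitrary point. Attach a random sign to each draw, and let $S_i$ be the sum of the signs with label $i$.

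We have $\mathbb ES_i^2=mp_i$ and $\mathbb ES_i^4\le mp_i+3(mp_i)^2$. Hölder's inequality gives
$$\mathbb E|S_i|\ge\frac{mp_i}{\sqrt{1+3mp_i}}\ge\frac{mb_i}{\sqrt6}.$$
The vector $(S_i)$ has the law of $(\tau_i|S_i|)$ with fresh signs. Jensen's inequality and contraction give $m\rho/2\ge(m/\sqrt6)\,\mathbb E\|\sum\tau_ib_i\delta_{y_i}\|_{\mathcal F}$, which proves (8).

One term with $b_1=t$ gives $\|f\|_\infty\le4\rho/t$ for $f\in\mathcal F$. In particular $\rho>0$, and $(1-t/8)\mu+(t/8)\delta_y$ is within $\rho$ of $\mu$ in $d_{\mathcal F}$. One of two opposite corners $y$ has $d_\beta(\mu,\delta_y)\ge1/2$, so $\Omega\ge t/16$.

Now let
$$\xi=\sum\big((g_i)_+a_i\delta_{x_i}-\mathbb E(g_i)_+\,\mu_i\big),\qquad\eta=\xi-\xi(X)\mu .$$
Then $\xi\ge-\mu$ and $\mathbb E|\xi(X)|\le2t$. Symmetrization and (8) give $\mathbb E\|\xi\|_{\mathcal F}\le C\rho$, and hence $\mathbb E\|\eta\|_{\mathcal F}\le C\rho$.

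Put $\theta^{-1}=1+|\xi(X)|+\|\eta\|_{\mathcal F}/\rho$. Then $\mu+\theta\eta$ is a probability measure within $\rho$ of $\mu$ in $d_{\mathcal F}$, so $\|\eta\|\le\Omega/\theta$. Taking expectations gives $\mathbb E\|\xi\|\le C\Omega$.

The measure $\sum g_ia_i\delta_{x_i}$ is the difference of two measures distributed as $\xi$. This proves the second inequality of the lemma, and the first is Jensen's. ∎

**Choice of the tree.** For $0<\kappa\le t$, let $T_\kappa$ consist of the cubes $Q$ with $w_Q\ge t$ such that $\mu(P)\ge\kappa w_P$ for every dyadic $P\supset Q$. These trees grow as $\kappa$ decreases, and their depth is bounded.

Let $\kappa$ be the first of $t/2,t/4,\dots$ with $\kappa^2\Sigma(T_\kappa)<t^2$. Then $4\kappa^2\Sigma(T_\kappa)\ge4\kappa^2\Sigma(T_{2\kappa})\ge t^2$. Write $T=T_\kappa$, $\Sigma=\Sigma(T)$ and $\sigma=t\sqrt\Sigma\ge t$. We obtain
$$\sigma/2\le\kappa\Sigma\le\sigma,\qquad t^2/\kappa\le2\sigma,\qquad D_\mu(T)\le t+\kappa\sum_{L\text{ cell}}w_L^2\le C\sigma. \tag{9}$$

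**Lemma A.4.** *$t\,\Gamma(T)\le C(\Omega+\sigma)$, and therefore $\mathcal E(\mu,t)\le C(\Omega+\sigma)$.*

*Proof.* List the cells in depth-first order and assign them consecutive intervals $I_L\subset[0,1]$ of length $\mu(L)$. Each $Q\in\bar T$ then corresponds to an interval $I_Q$ of length $\mu(Q)$. For $A\subset[0,1]$ put
$$\mu_A=\sum_{L:\,\mu(L)>0}\frac{|A\cap I_L|}{|I_L|}\,\mu|_L .$$

Fix weights with $\sum_La_L^2=t^2$. Let $W_L$ be independent Gaussian white noises, where $W_L$ has total variance $a_L^2$ spread uniformly over $I_{\hat L}$. Let $W=\sum W_L$ and let $v$ be its variance measure, which has bounded density and mass $t^2$. For a finite partition $\mathcal P$ of $[0,1]$ into intervals, put $\xi_{\mathcal P}=\sum_{I\in\mathcal P}W(I)\mu_I/|I|$.

Let $\mathcal P_0$ consist of the nondegenerate $I_L$. Given the totals $W_L([0,1])=a_Lg_L$, the conditional mean of $\xi_{\mathcal P_0}$ is $\sum a_Lg_L\,\mu|_{\hat L}/\mu(\hat L)$. By Jensen's inequality and (1),
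$$\mathbb E\Big\|\sum a_Lg_L\delta_{z_L}\Big\|\le\mathbb E\|\xi_{\mathcal P_0}\|+\sum|a_L|w_{\hat L}\le\mathbb E\|\xi_{\mathcal P_0}\|+C\sigma .$$

Put $s_I^2=v(I)+t^2|I|$. Construct $\mathcal P_1$ from left to right, each time taking the shortest nondegenerate interval with $|I|=s_I$. Such intervals have length at least $t^2$, so the process stops, possibly with one incomplete last interval. We have $\sum s_I^2=2t^2$.

Complete intervals satisfy $\operatorname{Var}W(I)\le|I|^2$, and the last interval contributes at most $t$. So Lemma A.3 and contraction give $\mathbb E\|\xi_{\mathcal P_1}\|\le C\Omega$.

It remains to bound $\eta=\xi_{\mathcal P_0}-\xi_{\mathcal P_1}$, to which (2) applies. We have $\eta(Q)=\sum_{I\in\mathcal P_1}\eta_{I,Q}$, where
$$\eta_{I,Q}=W(I\cap I_Q)-W(I)\,|I\cap I_Q|/|I| .$$
This vanishes unless $I$ overlaps $I_Q$ without being contained in it. For each $Q$ that happens for at most two $I$, and we consider only such pairs. For fixed $I$ and disjoint cubes, $\sum_Q\mathbb E\eta_{I,Q}^2\le4s_I^2$. We split $\sum w_Q\mathbb E|\eta_{I,Q}|$ into three parts.

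*Cells.* By Cauchy–Schwarz and (1), they contribute at most $C\sigma$.

*Members with $I_Q\not\subset I$.* For fixed $I$ there are at most two at each level. They contribute at most $Cs_Iw_{Q(I)}$, where $Q(I)$ is a largest one. A cube equals $Q(I)$ for at most two $I$, so Cauchy–Schwarz bounds the total by $C\sigma$.

*Members with $I_Q\subset I$.* At level $j$ there are at most $|I|/(\kappa w_j)$ of them, and there are none unless $\kappa w_j\le|I|$. They contribute at most
$$\sum_I\ \sum_{j:\,\kappa w_j\le|I|}2s_Iw_j\Big(\frac{|I|}{\kappa w_j}\Big)^{1/2}\le\frac C\kappa\sum_Is_I|I|\le\frac{Ct^2}\kappa\le C\sigma ,$$
since $|I|\le s_I$ for every $I\in\mathcal P_1$. ∎

For $\beta=1$ we need one more estimate.

**Lemma A.5.** *Let $\beta=1$. Let $\mathcal A$ be a family of cubes of level at most $J$, with points $x_Q\in Q$. Put $W=\sum_{Q\in\mathcal A}g_Qr_Q\delta_{x_Q}$ and $S=\sum_{Q\in\mathcal A}r_Q^2$. Then $\mathbb E\|W\|\ge cS/\log^{2d}(J+2)$.*

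*Proof.* Let $\pi=\sum_{\mathcal A}r_Q^2\delta_{x_Q}$ and $n=\lceil C_0\log(J+2)\rceil$, with $C_0$ large.

*Step 1: selecting cubes.* Call $Q$ a *peak* if $\pi(P)\le2\pi(Q)$ for all cubes $P$ of the same size within $10r_Q$ of $Q$. From each cube of $\mathcal A$, move repeatedly to a cube violating this condition, stopping at a peak or after $n$ steps. Each final cube arises from at most $Cn^d$ starting cubes.

A final cube that is not a peak has $\pi(Q)\ge2^nr_Q^2$. The corresponding starting cubes therefore contribute at most $Cn^d(J+1)2^{-n}S\le S/2$ to $S$. Hence the set $\mathcal B$ of peaks reached satisfies
$$S':=\sum_{Q\in\mathcal B}r_Q^2\ge cn^{-d}S .$$

For $Q\in\mathcal B$ put $b_Q=r_Q/\sqrt{\pi(Q)}\le1$, and let $K=\sum_{\mathcal B}b_Q^2\mathbf 1_{3Q}$. Fix $Q\in\mathcal B$ and consider the $P\in\mathcal B$ with $r_P\le r_Q$ and $3P\cap3Q\ne\emptyset$.

- Those with $r_P\ge r_Q/(11n)$ have $\sum r_P^2\le Cn^dr_Q^2$, by counting.
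- The others come from distinct starting cubes within $5r_Q$ of $Q$. They have $\sum r_P^2\le C\pi(Q)$, because $Q$ is a peak.

Since $b_P^2\pi(3P)\le Cr_P^2$, it follows that
$$\int K^2\,d\pi\le Cn^d\sum_{Q\in\mathcal B}b_Q^2\pi(Q)=Cn^dS'. \tag{10}$$

*Step 2: a test function.* Let $G_Q=W(Q)/\sqrt{\pi(Q)}$ and
$$h=\sum_{Q\in\mathcal B}b_Qr_Q\tanh(G_Q)\,\phi_Q .$$
Let $h_j$ be the sum over levels at most $j$, and $M(x)=\max_j|\nabla h_j(x)|$. We have $\|h\|_\infty\le C$, $\|h-h_j\|_\infty\le Cr_j$ and $\|\nabla^2h_j\|_\infty\le C/r_j$. Choosing $r_{j+1}<|x-y|\le r_j$ gives
$$|h(y)-h(x)|\le C_1(1+M(x))\,|x-y| .$$

The variables $G_Q$ of disjoint cubes are independent. For $P\subset Q$, the Hermite expansion gives $|\mathbb E\tanh G_P\tanh G_Q|\le\mathbb EG_PG_Q$, and $b_Pb_Q\,\mathbb EG_PG_Q=b_Q^2r_P/r_Q$. At each level only $C$ cubes satisfy $x\in3P$. So, for $i<j$, $\mathbb E|\nabla h_j(x)-\nabla h_i(x)|^2$ is at most $C$ times the part of $K(x)$ from levels $i+1,\dots,j$.

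Splitting partial sums into dyadic blocks of levels, as in the Rademacher–Menshov inequality, yields $\mathbb EM(x)^2\le Cn^2K(x)$.

*Step 3: truncation.* For $\lambda\ge2C_1$ put $\tilde h(x)=\min_{y\in\operatorname{supp}\pi}\{h(y)+\lambda|x-y|\}$. Then $\tilde h\in C\lambda H$. As a function of the Gaussians, $\tilde h(x)$ is Lipschitz and nondecreasing in each coordinate.

For $x\in\operatorname{supp}\pi$, it equals $h(x)$ on the open event $E_x=\{C_1(1+M(x))<\lambda\}$. Also $\mathbb P(E_x^c)\le Cn^2K(x)/\lambda^2$. Gaussian integration by parts, with the nonnegative derivatives on $E_x^c$ discarded, gives
$$\mathbb EW(\tilde h)\ge\sum_{Q\in\mathcal B}b_Q^2\int_Q\mathbb E\big[\tanh'(G_Q)\mathbf 1_{E_x}\big]\,d\pi(x)\ge cS'-\frac{Cn^2}{\lambda^2}\int K^2\,d\pi .$$
By (10), this is at least $cS'/2$ when $\lambda$ is a large multiple of $n^{1+d/2}$. Hence $\mathbb E\|W\|\ge cSn^{-1-3d/2}\ge cSn^{-2d}$. ∎

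**Allocating mass to cubes.** Let $\mathcal D\subset T$. For each $Q\in\mathcal D$ choose an interval $A_Q\subset I_Q$ of length $\kappa w_Q$. Remove from it the intervals chosen for strict ancestors of $Q$, and let $\mu_Q$ be the measure $\mu_A$ of the remaining set $A$.

Then $\mu_Q$ is concentrated on $Q$ and $\sum\mu_Q\le\mu$. Its mass $a_Q$ is at most $\kappa w_Q$, so $\sum a_Q^2\le t^2$. The cubes whose intervals contain a given point form a chain with geometrically decreasing weights, and the largest of them keeps that point. Therefore
$$\sum_{Q\in\mathcal D}w_Qa_Q\ge c\kappa\sum_{Q\in\mathcal D}w_Q^2. \tag{11}$$

**Proof of (i).** By Lemma A.4 it suffices to show $\Omega\ge c\sigma/\ell_m$. Take $\mathcal D=T$ and sample points $x_Q$ as in Lemma A.3.

If $\beta<1$, test against (6) with the signs of the $g_Q$. By (9) and (11), $C\Omega\ge\sum w_Qa_Q\ge c\sigma$.

If $\beta=1$, let $\mathcal A=\{Q:a_Q\ge c_1\kappa r_Q\}$. For small $c_1$, (11) gives $\sum_{\mathcal A}r_Q^2\ge c\Sigma$. All levels in $T$ are at most $\frac12\log_2m$. Contraction and Lemmas A.3 and A.5 give $\Omega\ge c\kappa\Sigma/\ell_m\ge c\sigma/\ell_m$.

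**Proof of (ii).** If $\sigma\le c_2\mathcal E$ for a small constant $c_2$, Lemma A.4 shows that $\mu'=\mu$ works.

Otherwise let $\mathcal D$ consist of the members of $T$ that have a cell as a child, and pick one such child $L(Q)$ for each. By (1), $\sum_{\mathcal D}w_Q^2\ge c\Sigma$. With $\theta=\min\{1,\mathcal E/\sigma\}$ put
$$\mu'=\mu+\theta\sum_{Q\in\mathcal D}\big(a_Q\delta_{z_{L(Q)}}-\mu_Q\big).$$
This is a probability measure, independent of $\mathcal F$, and $d_\beta(\mu,\mu')\le\theta\kappa\Sigma\le\mathcal E$.

Apply Lemma A.3 to $\mu'$ and the measures $\theta a_Q\delta_{z_{L(Q)}}$, and test against (4). This gives
$$B_m(\mathcal F,\mu')\ge c\theta\sum w_Qa_Q\ge c\theta\sigma\ge c\,\mathcal E .\qquad∎$$

## B Proof of results in Section 3

**Lemma B.1** (Jiang et al., 2020). *Let $\pi$ be a finite measure on a finite set of voters. Each voter $x$ gives a real score $s_x(A)$ to each candidate $A$ in a finite nonempty set. There is a committee of at most $252$ candidates such that, for every candidate $A$, the voters who score $A$ strictly above all committee members carry at most $1/8$ of the mass.*

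*Proof.* Normalize $\pi$, and write $s_x(P)=\max_{A\in P}s_x(A)$ for a list $P$. If $A$ and the $63$ entries of $P$ are drawn independently from one distribution, then $\mathbb P(s_x(A)>s_x(P))\le1/64$. By the minimax theorem there is a random list $P$ of length $63$ with $\int\mathbb P(s_x(A)>s_x(P))\,d\pi\le1/64$ for every $A$.

Let $q_x$ be a median of $s_x(P)$. Then $\pi\{s_x(A)>q_x\}\le1/32$ for every $A$. Some realization of $P$ satisfies $s_x(P)\ge q_x$ on at least half of the mass. Elect it, remove these voters, and repeat. After four rounds the exceptional mass is at most $\frac1{32}(1+\frac12+\cdots)+\frac1{16}\le\frac18$. ∎

### Proof of Theorem 3.1

Fix points $x_1,\dots,x_m$. Let $\pi=\frac1m\sum\delta_{x_k}$ and $W=m^{-1/2}\sum g_k\delta_{x_k}$. For $\Lambda\ge1$ let $M_\Lambda$ be the supremum of $W(f)$ over $f\in H_T$ with $\Gamma(T)\le\Lambda$, and let it be $0$ if there is no such tree. The main claim is
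$$\mathbb EM_\Lambda\le C\Lambda. \tag{12}$$
By monotone convergence, we may restrict to the finite family $\mathcal T$ of such trees whose members have level at most $J$. Our bounds will not depend on $J$.

**Step 1: elections.** We construct graded trees $S_0=\{X\}\subset S_1\subset\cdots$, which depend on $\pi$ but not on the Gaussians.

Given $S_i$, hold an election in each of its cells $R$. The voters are weighted by $\pi|_R$. The candidates are the trees $T^+$, $T\in\mathcal T$, such that
$$R\in T^+,\qquad\Gamma_R(T^+)^2\le4^i\Lambda^2\pi(R).$$
A voter scores a tree by the level of the cell that contains the voter. Elect a committee by Lemma B.1, or nobody if there are no candidates.

Let $U_i$ be the tree obtained from $S_i$ by adding, for each $R$, the members contained in $R$ of the trees elected there. Put $S_{i+1}=U_i^+$.

**Step 2: each tree reaches little mass.** For $T\in\mathcal T$, let $p_i(T)$ be the total $\pi$-mass of the cells of $S_i$ that belong to $T^+$.

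Suppose the $S_{i+1}$-cell of a voter belongs to $T^+$. Then so does its $S_i$-cell $R$, and the voter scores $T^+$ strictly above every tree elected in $R$. If $T^+$ is a candidate in $R$, such voters have mass at most $\pi(R)/8$. If it is not, then $\pi(R)<4^{-i}\Lambda^{-2}\Gamma_R(T^+)^2$.

Lemma A.1 and (7) now give $p_{i+1}(T)\le p_i(T)/8+C4^{-i}$. Hence
$$p_i(T)\le C4^{-i}. \tag{13}$$
For a cell $R$ of $S_i$ define
$$c_R^2=w_R^2+4^i\Lambda^2\sum_{R'\text{ neighbor of }R}\pi(R').$$
If $R\in T$, each neighbor touches a cube of $\bar T$ of its own size, and so belongs to $T^+$. By (5) and (13),
$$\sum_{R\text{ cell of }S_i,\ R\in T}c_R^2\le\Sigma(T)+C4^i\Lambda^2p_i(T)\le C\Lambda^2. \tag{14}$$

**Step 3: the cost of one cell.** Let $V_R$ be the set of vertices of the cells of $S_{i+1}$ inside $R$. We claim that $\gamma(V_R;w_R)\le Cc_R$.

Let $Z$ consist of $z_R$ and the sets $Z_A\cap R'$, where $R'$ is a neighbor of $R$ and $A$ was elected in $R'$. There are boundedly many such sets, so $\gamma(Z;w_R)\le Cc_R$.

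Consider the members $Q\subset R$ of $S_{i+1}$. At most $C$ of them have $r_Q>r_R/8$, and these lie within $Cr_Q$ of $z_R$. Any other $Q$ is within $r_Q$ of a cube $P\in\bar U_i$ of the same size. Then $P\subset R^*$, so $\hat P\in U_i$ is contained in a neighbor $R'$. It is thus a member of a tree elected in $R'$. Each $\hat P$ arises from at most $C$ cubes $Q$.

So every such $Q$ is within $Cr_Q$ of $Z$, and (5) gives $\sum_Qw_Q^2\le Cc_R^2$. Each point of $V_R$ is a vertex of a child of some $Q$. The claim follows from (3).

Let $\Pi_ih$ be the function that, on each cell of $S_i$, is simple and interpolates $h$ at the vertices. Put
$$\Xi_R=\sup_{h\in H(w_R)}W(\mathbf 1_R\,\Pi_{i+1}h).$$
For $x\in R$, the value $\Pi_{i+1}h(x)$ is the mean of $h$ at a random point of $V_R$ whose law does not depend on $h$. Jensen's inequality gives $\mathbb E\,\Xi_R\le Cc_R\sqrt{\pi(R)}$.

Also $\Xi_R$ is $w_R\sqrt{\pi(R)}$-Lipschitz in the Gaussian vector. By Gaussian concentration we can write
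$$\Xi_R=c_R\sqrt{\pi(R)}\,Y_R,\qquad\mathbb EY_R^4\le C .$$

**Step 4: summation.** Let $T\in\mathcal T$ and $f\in H_T$. Every generation splits every cell, so $\Pi_Jf=f$. Let $R$ be a cell of $S_i$.

If $R\notin T$, then $f$ is simple on $R$, and $\Pi_{i+1}f=\Pi_if$ there. If $R\in T$, the restriction of $f-\Pi_if$ to $R$ extends to some $h\in CH(w_R)$, by composing with the projection onto the closure of $R$. On $R$ we have $\Pi_{i+1}f-\Pi_if=\Pi_{i+1}h$. Therefore
$$W(f)\le W(\Pi_0f)+C\sum_{i\ge0}\ \sum_{R\text{ cell of }S_i,\ R\in T}\Xi_R .$$
By Hölder's inequality, (13) and (14), the inner sum is at most
$$C\Lambda\,4^{-i/4}\Big(\sum_{R\text{ cell of }S_i}\pi(R)Y_R^4\Big)^{1/4}.$$
This bound does not depend on $T$ or $f$, and its mean is at most $C\Lambda4^{-i/4}$. The function $\Pi_0f$ is a combination of $C$ fixed bounded functions with bounded coefficients, so $\mathbb E\sup_fW(\Pi_0f)\le C$. Summing over $i$ proves (12).

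**Step 5: all values of $\Lambda$.** Each $M_\Lambda$ is $1$-Lipschitz in the Gaussian vector, so its variance is at most $1$. Since $\Gamma(T)\ge c$,
$$\mathbb E\|W\|_{\mathcal F_\star}\le C\,\mathbb E\sup_{l\ge0}2^{-l}M_{2^l}\le C+C\sum_{l\ge0}2^{-l}\,\mathbb E|M_{2^l}-\mathbb EM_{2^l}|\le C .$$
Rademacher averages are at most a constant times Gaussian averages, and the points $x_k$ were arbitrary. Hence $R_m(\mathcal F_\star)\le C/\sqrt m$. ∎

### Proof of Theorem 3.2

The function $\mathcal E(\mu,\cdot)$ is nondecreasing, and $\mathcal E(\mu,Kt)\le K\mathcal E(\mu,t)$ for $K\ge1$. Theorems 2.2 and 3.1 therefore give
$$B_m(\mathcal F_\star,\mu')\le C\mathcal E(\mu,m^{-1/2})+Cd_\beta(\mu,\mu').$$
With Theorem 2.4 this proves (i) and (ii). For (iii), take $n=\lceil t^{-2}\rceil$, so that $t/2\le n^{-1/2}\le t$. Then
$$\omega_{\mathcal F}(\mu,t)\ge B_n(\mathcal F,\mu)\ge c\,\mathcal E(\mu,t)\ge c\,\omega_{\mathcal F_\star}(\mu,t).\qquad∎$$

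### Proof of Corollary 3.3

As in Zhang et al. (2018), the triangle inequality gives
$$d_{\mathcal F_\star}(\mu,\nu_m)\le\inf_{\nu\in\mathcal G}d_{\mathcal F_\star}(\mu,\nu)+2d_{\mathcal F_\star}(\mu,\hat\mu_m)+\epsilon .$$
The set $\mathcal F_\star$ is uniformly bounded by $C$. Symmetrization, Theorem 3.1 and McDiarmid's inequality bound the right side by $Cs$ with probability at least $1-\delta$. Now apply Theorem 2.2.

For the last statement, let $T$ consist of all cubes of level at most $j$. Then $D_\mu(T)\le w_j$. By (2) and Cauchy–Schwarz,
$$\Gamma(T)\le C\sum_{i\le j+1}w_ir_i^{-d/2}\le Cw_jr_j^{-d/2}.$$
Choose $r_j$ within a factor two of $s^{2/d}$. ∎

### Proof of Proposition 3.4

Put $a=\omega_{\mathcal F}(\mu,s)/3$ and $\mathcal G=\{\mu\}\cup\{\nu:d_\beta(\mu,\nu)\ge a\}$. This set is weakly compact and $d_{\mathcal F}$ is lower semicontinuous, so minimizers exist. By compactness there is also a $\nu^*$ with $d_{\mathcal F}(\mu,\nu^*)\le s$ and $d_\beta(\mu,\nu^*)=3a$.

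Assume $d_{\mathcal F}(\mu,\hat\mu_m)>s$. It suffices to show that $\mu$ is not a minimizer. If $d_\beta(\mu,\hat\mu_m)\ge a$, then $\hat\mu_m\in\mathcal G$ has zero loss. Otherwise $\nu=(\hat\mu_m+\nu^*)/2$ satisfies $d_\beta(\mu,\nu)\ge(3a-a)/2=a$, so $\nu\in\mathcal G$, and
$$d_{\mathcal F}(\hat\mu_m,\nu)\le\tfrac12\big(d_{\mathcal F}(\hat\mu_m,\mu)+s\big)<d_{\mathcal F}(\hat\mu_m,\mu).\qquad∎$$
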